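\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[ruled,lined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\COST}{\mathrm{COST}}
\newcommand{\RESP}{\mathrm{RESP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\work}{\mathrm{work}}

\title{The Cost of Preserving Response Time in Co-Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of the benefit of co-scheduling can be guaranteed when users must not wait longer on average. Parallel tasks, with non-increasing execution time and non-decreasing work, are grouped into packs of at most $k$ tasks. The packs run one after the other, in any order. The baseline runs the tasks one at a time on the whole platform, shortest first. Suppose that the mean response time may exceed that of the baseline by a factor at most $1+\delta$, where $\delta\ge0$ and $K=\min(k,1/\delta)\ge3$. We show that, in the worst case over all workloads and platform sizes, this constraint multiplies the optimal total execution time by
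\[
\tfrac34\ln K+\tfrac14\ln\ln K+O(1).
\]
The lower bound comes from an explicit workload, and the upper bound from a polynomial-time transformation of any given co-schedule. If the baseline is replaced by a co-schedule of minimum mean response time, the lower bound still holds, and we prove an upper bound of $\ln K+7$. Conversely, insisting on the optimal total execution time multiplies the mean response time of the baseline by a worst-case factor of exactly $k$.
\end{abstract}

\section{Introduction}

Parallel applications rarely have linear speedup, so a platform is often better used when several of them run side by side. Aupy, Shantharam, Benoit, Robert and Raghavan~\cite{aupy} formalized this idea as the \textsc{$k$-in-$p$-CoSchedule} problem. Tasks are partitioned into packs of size at most $k$, the tasks of a pack share the $p$ processors, and the goal is to minimize the \emph{cost}, which is the total duration of the packs. They gave a $3$-approximation algorithm for $k=p$, together with several heuristics.

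A central message of~\cite{aupy} is that users do not pay for this efficiency. On the larger workloads tested there, both the cost and the mean response time fall by $80\%$ or more with respect to the \emph{baseline}, which gives the whole platform to each task in turn, shortest task first. The theorems of~\cite{aupy}, however, are only about cost. It is natural to ask whether they can be improved to cover both criteria. For instance, is there always a co-schedule whose cost is within a constant factor of the optimum, and whose mean response time is no worse than that of the baseline?

We show that the answer is no, and we compute the best possible guarantee up to an additive constant. We keep the two monotonicity assumptions of~\cite{aupy}, and we let the scheduler choose the order of the packs. Allow the mean response time to be $1+\delta$ times that of the baseline, and let $K=\min(k,1/\delta)\ge3$, with $K=k$ if $\delta=0$. Then the worst-case ratio between the best achievable cost and the optimal cost, over all workloads and all $p\ge k$, is $\frac34\ln K+\frac14\ln\ln K+O(1)$.

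On the negative side, we construct workloads of $n\le k$ tasks, on $p\ge n\ln n$ processors, where co-scheduling can divide the cost of the baseline by about $\frac34\ln n$. Yet a co-schedule that preserves the mean response time saves only a fraction $O(1/\ln n)$ of that cost. This obstruction does not depend on computing power.

On the positive side, we transform any co-schedule into one that meets the response time constraint, and the cost grows by at most the factor above. The best earlier bound that we know, valid for a wide class of scheduling problems, is $1+\ln(1+1/\delta)$~\cite{aslam}. We reduce its leading constant from $1$ to $\frac34$, which is optimal, and our bound remains finite at $\delta=0$, however many tasks there are.

Section~\ref{sec.related} reviews earlier work and Section~\ref{sec.pb} sets up the model. Section~\ref{sec.theory} contains the lower bound, the algorithms, and the opposite end of the trade-off. Section~\ref{sec.conc} lists the questions that remain.

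\section{Related work}
\label{sec.related}

The model and the comparison with the baseline are those of~\cite{aupy}, which extends a study of packs of two tasks~\cite{syp}. Turek et al.~\cite{turek} used shelves to approximate the mean response time of parallel tasks. Chakrabarti et al.~\cite{chak} and Dutot et al.~\cite{dutot} gave algorithms that approximate makespan and mean completion time simultaneously, within constant factors. They do not address what happens when the factor for completion time tends to~$1$.

The closest work is on bicriteria existence theorems. Stein and Wein~\cite{stein} interrupt a schedule that is good for mean completion time, and finish the remaining tasks with one that is good for makespan. Aslam et al.~\cite{aslam} average over the interruption point and obtain the pair of ratios $(1+x,\,e^x/(e^x-1))$. Their theorem is stated for $x\le1$, but the argument extends to all $x>0$, and $x=\ln(1+1/\delta)$ gives the bound quoted above. Rasala et al.~\cite{rasala} give lower bounds for such trade-offs in the presence of release dates. Our upper bounds borrow both the interruption and the averaging. What we add is a new allocation of processors to the remaining tasks, and an analysis in terms of the pack size. The allocation builds on the classical fact that $\sum_i s_i/\varphi_i$ is minimized, for fixed $\sum_i\varphi_i$, by taking $\varphi_i$ proportional to $\sqrt{s_i}$.

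For sequential tasks on identical machines, requiring optimal mean completion time loses only a constant factor in makespan; see Eck and Pinedo~\cite{eck}. Hurkens and Coster~\cite{hurkens} showed that the loss can be logarithmic on unrelated machines. We know of no earlier result of this kind for monotone parallel tasks on identical processors.

\section{Problem definition}
\label{sec.pb}

There are $n$ independent tasks $T_1,\dots,T_n$, $p$ identical processors, and a pack size $k\le p$.

\textbf{Speedup profiles --} Task $T_i$ takes time $t_{i,j}>0$ on $j$ processors, and $\work(i,j)=j\,t_{i,j}$. As in~\cite{aupy}, for $1\le j<p$,
\begin{equation}
\label{eq.mono}
t_{i,j+1}\le t_{i,j}\qquad\text{and}\qquad\work(i,j)\le\work(i,j+1).
\end{equation}
The profiles are given as tables. We write $s_i=t_{i,p}$, and $s(Q)=\sum_{i\in Q}s_i$ for a set $Q$ of indices.

\textbf{Co-schedules --} A pack consists of at most $k$ tasks, where $T_i$ receives $\sigma(i)\ge1$ processors and at most $p$ processors are used in total. Its tasks start together, and its cost is the largest of their execution times. A co-schedule $S$ is a sequence of packs that partitions the tasks, each pack starting when the previous one ends. Its cost $\COST(S)$ is the sum of the costs of the packs, and $\OPT$ is the minimum cost.

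\textbf{Response times --} The response time of a task is the start time of its pack plus its own execution time. Let $\RESP(S)$ be the sum of the response times. The experiments of~\cite{aupy} run the packs by increasing cost, whereas we allow any order. Our lower bounds hold for every order, and Algorithm~\ref{algo.cut} uses the freedom to choose it.

Number the tasks so that $s_1\ge\dots\ge s_n$, and let
\[
B(N)=\sum_{i=1}^N i\,s_i .
\]
The baseline runs $T_n,\dots,T_1$ one at a time on $p$ processors, so its total response time is $B(n)$. The \emph{relative response time} of $S$ is $\RESP(S)/B(n)$.

\textbf{Cost of preserving response time --} For $\delta\ge0$, let $\rho(k,\delta)$ be the supremum, over all $p\ge k$ and all workloads, of
\[
\frac{\min\{\COST(S):\ \RESP(S)\le(1+\delta)B(n)\}}{\OPT}.
\]
Throughout, $K=\min(k,1/\delta)\ge3$ and $\ln^+x=\max(0,\ln x)$. All constants hidden in $O(\cdot)$ are absolute.

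\section{Theoretical results}
\label{sec.theory}

Our main result is the following.

\begin{theorem}
\label{th.main}
If $K=\min(k,1/\delta)\ge3$, then $\rho(k,\delta)=\frac34\ln K+\frac14\ln\ln K+O(1)$.
\end{theorem}

We prove the lower bound in Section~\ref{sec.lower}. Section~\ref{sec.cut} presents a way to combine two co-schedules, and Section~\ref{sec.upper} refines it to reach the upper bound. Section~\ref{sec.other} deals with co-schedules of optimal cost.

\subsection{Lower bound}
\label{sec.lower}

\begin{theorem}
\label{th.lower}
Let $k\ge n\ge64$ and $p\ge\max(k,n\ln n)$. There is a workload of $n$ tasks with $\OPT\le1$, such that every co-schedule of relative response time at most $1+1/n$ has cost at least $\frac34\ln n+\frac14\ln\ln n-5$.
\end{theorem}

Taking $n=\lfloor K\rfloor$ gives the lower bound of Theorem~\ref{th.main}; for $K<64$, it suffices that $\rho\ge1$.

Here is the intuition. Each task can either run in time $1$ on very few processors, or run faster at the price of its full work $ps_i$. If $s_i=c/i$, the last $N$ tasks of the baseline have total response time $cN$, counted from the start of the first of them. Suppose that we put them in one pack instead. We let the $x^2N$ longest ones take time $1$, and divide the platform among the others by the square-root rule. This gives about $N(x^2+4c(1-x)^2)$, whose minimum over $x$ is $4cN/(1+4c)$. So packing does not help as long as $c\le\frac34$. The second-order term appears because the slow tasks also need some processors.

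\begin{proof}
Let $L=\ln n$ and $\bar\imath=\max(i,16)$, and define
\[
c=\frac34+\frac{\max(0,\ln L-3)}{4L},\qquad s_i=\frac c{\bar\imath},\qquad a_i=\frac1{\bar\imath L},\qquad
t_{i,j}=\min\Big(\frac{ps_i}j,\ \max\Big(1,\frac{pa_i}j\Big)\Big).
\]
We have $\frac34\le c\le1$ and $a_i\le s_i\le1$. Hence $t_{i,p}=s_i$, and $\work(i,j)=\min(ps_i,\max(j,pa_i))\ge pa_i$. Both conditions in~\eqref{eq.mono} hold. Note also that
\begin{equation}
\label{eq.B}
B(N)=cN-\tfrac{15}2c\qquad\text{for }N\ge16.
\end{equation}

On $\lceil pa_i\rceil$ processors, $T_i$ takes time at most $1$. Since $\sum_i1/\bar\imath\le1+\ln(n/16)\le L-1$, these allocations use at most $p(1-1/L)+n\le p$ processors. All tasks thus fit in one pack, and $\OPT\le1$.

Call a task \emph{fast} in a co-schedule if its execution time is less than $1$. A fast task has work exactly $ps_i$.

\begin{lemma}
\label{lem.fast}
Let $Q$ be a set of fast tasks that start at time $x$ or later. The last of them ends no earlier than $x+s(Q)$, and their total response time is at least $|Q|x+\sum_{i\in Q}s_i\,|\{l\in Q:l\le i\}|$.
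\end{lemma}

\begin{proof}
Order $Q$ by response time. Since there are $p$ processors, the response time of a task is at least $x$ plus the sum of the $s_i$ over this task and its predecessors. When we add these bounds, the $r$-th task from the end is counted $r$ times. The total is smallest when the largest $s_i$ come last.
\end{proof}

Consider any co-schedule $S$, and let $P$ be its first pack of cost at least $1$. Let $F$ be the set of tasks executed before $P$, or all tasks if there is no such pack. Let $U$ be the set of the other tasks, and $N=|U|$. The tasks of $F$ are fast. If $N<64$, then
\[
\COST(S)\ge s(F)\ge\sum_{i=64}^n\frac ci\ge c\ln\frac n{64}\ge\tfrac34L+\tfrac14\ln L-5 .
\]
By~\eqref{eq.B}, $B(n)\le n$. It therefore remains to show that $N\ge64$ implies $\RESP(S)>B(n)+1$.

Assume $N\ge64$. Let $\mu=cN/4$. Let $m=N/(4L)$ if $\ln L>3$, and $m=0$ otherwise. In both cases,
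\begin{equation}
\label{eq.m}
ms_i\le\mu a_i\qquad\text{and}\qquad N(c-\tfrac34)=m(\ln L-3).
\end{equation}
For $s>0$, define
\[
b(s)=\min(ms,\tfrac12),\qquad\pi(s)=\min\big(2\sqrt{\mu s},\ 1+b(s)\big).
\]
One can think of $\mu$ as the price of the whole platform in pack $P$, and of $\pi(s_i)$ as the least that $T_i$ has to pay in waiting time and processors. Finally, let
\[
\Phi(U)=\sum_{i\in F}s_i\big(N+|\{l\in F:l\le i\}|\big)+\sum_{i\in U}\pi(s_i).
\]

\begin{lemma}
\label{lem.price}
$\RESP(S)\ge\Phi(U)-\mu-m/2$.
\end{lemma}

\begin{proof}
Let $x$ be the start time of $P$. By Lemma~\ref{lem.fast}, $x\ge s(F)$, and $Nx$ plus the total response time of $F$ is at least the first sum in $\Phi(U)$. We now bound the response times in $U$, measured from $x$.

Let $T_i$ belong to $P$, with execution time $t$ and a fraction $\varphi$ of the processors. If $t<1$, then $t\varphi=s_i$, so $t+\mu\varphi\ge2\sqrt{\mu s_i}$. If $t\ge1$, then $t\varphi\ge a_i$, and~\eqref{eq.m} gives $t+\mu\varphi\ge t+b(s_i)/t\ge1+b(s_i)$. The fractions add up to at most $1$, so the tasks of $P$ contribute at least $\sum_{i\in P}\pi(s_i)-\mu$.

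The tasks after $P$ start at time $x+1$ or later. If such a task is not fast, it contributes at least $2\ge\pi(s_i)$. Let $Q$ be the set of the fast ones, and let $s_{(1)}\ge s_{(2)}\ge\cdots$ be their values $s_i$. By Lemma~\ref{lem.fast}, they contribute at least $\sum_r(1+rs_{(r)})$. We have $rs_{(r)}\ge b(s_{(r)})$ for $r\ge m$. There are at most $m$ smaller indices $r$, and $b\le\frac12$. Hence $Q$ contributes at least $\sum_{i\in Q}\pi(s_i)-m/2$.
\end{proof}

\begin{lemma}
\label{lem.swap}
$\Phi(U)\ge B(n)-B(N)+\sum_{i=1}^N\pi(s_i)$.
\end{lemma}

\begin{proof}
The right-hand side is $\Phi(\{1,\dots,N\})$. So it is enough to show that, if $i\in F$ and $i+1\in U$, exchanging these two indices does not increase $\Phi$.

The exchange decreases the first sum by $w(s_i-s_{i+1})$, where $w=N+|\{l\in F:l\le i\}|$. We have $w\ge N$. We also have $w\ge i+1$, because at most $N-1$ of the indices $1,\dots,i$ lie in $U$. The second sum increases by $\pi(s_i)-\pi(s_{i+1})$.

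If $i<16$, both changes are zero. Otherwise $s_{i+1}=c/(i+1)$. The function $\pi$ is continuous and piecewise differentiable. Where it equals $1+b$, its derivative is at most $m\le N$. Elsewhere, for $s\ge s_{i+1}$, its derivative is $\pi(s)/(2s)\le3/(4s)\le i+1$, because $\pi\le\frac32$ and $c\ge\frac34$. The increase is thus at most $w(s_i-s_{i+1})$.
\end{proof}

\begin{lemma}
\label{lem.sum}
$\sum_{i=1}^N\pi(s_i)\ge N(2c-c^2)-1+cm(\ln L-\ln8)-4c$.
\end{lemma}

\begin{proof}
Note that $2\sqrt{\mu s_i}=c\sqrt{N/\bar\imath}$, and let $f(x)=\min(1,c/\sqrt x)$. If $i>N/4$, then $\bar\imath=i$ and $\pi(s_i)\ge f(i/N)$. If $i\le N/4$, then $\bar\imath\le N/4$ and $2\sqrt{\mu s_i}\ge2c\ge\frac32$. In that case $\pi(s_i)=1+b(s_i)=f(i/N)+b(s_i)$. As $f$ is non-increasing and at most $1$,
\[
\sum_{i=1}^Nf(i/N)\ge N\int_0^1f(x)\,dx-1=N(2c-c^2)-1 .
\]
This proves the lemma if $m=0$. Otherwise let $z=\max(16,N/L)$. For $i\ge z$ we have $ms_i=cm/i\le\frac14$, so
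\[
\sum_{i\le N/4}b(s_i)\ge cm\sum_{z\le i\le N/4}\frac1i\ge cm\ln\frac N{8z}
=cm\Big(\ln L-\ln8-\ln^+\frac{16L}N\Big).
\]
Finally, $cm\ln^+(16L/N)\le cm\cdot16L/N=4c$.
\end{proof}

Combining Lemmas~\ref{lem.price}--\ref{lem.sum} with~\eqref{eq.B}, and then using~\eqref{eq.m}, we obtain
\begin{align*}
\RESP(S)-B(n)&\ge-cN(c-\tfrac34)+cm(\ln L-\ln8)-\tfrac m2+\tfrac72c-1\\
&=m\big(c(3-\ln8)-\tfrac12\big)+\tfrac72c-1\ \ge\ \tfrac{13}8 .
\end{align*}
The last step uses $c\ge\frac34$ and $3-\ln8>0.9$. This proves the theorem.
\end{proof}

On this workload the baseline has cost at most $cL$, and every co-schedule that meets the response time constraint has cost at least $c(L-\ln64)$. Such a co-schedule therefore saves only a fraction $O(1/\ln n)$ of the cost of the baseline.

\subsection{Cutting a co-schedule}
\label{sec.cut}

We now combine two given co-schedules: a reference $S^0$, whose response time must be nearly preserved, and a co-schedule $S'$ of small cost. From here to the end of Section~\ref{sec.upper}, we let $L=\ln K>1$, and we scale time so that $\COST(S')=1$. The packs of $S'$ have costs $h_1\ge h_2\ge\cdots$, whose sum is $1$.

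Number the tasks so that their response times in $S^0$ satisfy $C_1\ge\dots\ge C_n$, and let $C_{n+1}=0$. Define $g_i=C_i-C_{i+1}$, $g(J)=\sum_{i\in J}g_i$, and
\[
B(N)=\sum_{i=1}^Ni\,g_i=\sum_{i=1}^N(C_i-C_{N+1}).
\]
Thus $B(n)=\RESP(S^0)$. If $S^0$ is the baseline, then $g_i=s_i$, and we recover the earlier notation.

A \emph{tail} $Z_N$ is a co-schedule of $T_1,\dots,T_N$ with $\COST(Z_N)\le2$ and $\RESP(Z_N)\le N$. For example, the restriction of $S'$ to these tasks is a tail, whatever the order of its packs. Algorithm~\ref{algo.cut} replaces as much of $S^0$ as it can by a tail. The construction of the tails is specified in each application.

\begin{algorithm}[htb]
\caption{Replacing the end of the reference co-schedule.}
\label{algo.cut}
procedure \textsc{Cut}($S^0,S',\delta$)\\
\Begin{
\For{$N=0$ to $n$}{Build a tail $Z_N$, and let $G(N)=\RESP(Z_N)$\;}
Let $N_0$ be the largest $N$ such that $G(N)\le B(N)+\delta B(n)$\;
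\Return{$S^0$ restricted to $T_{N_0+1},\dots,T_n$, followed by $Z_{N_0}$}
}
\end{algorithm}

The index $N_0$ exists because $G(0)=0$. In the analysis we use the weights $\omega_N=\frac1{N(N+1)}$. They satisfy $\sum_{N\ge i}\omega_N=1/i$ for integers $i\ge1$, and $\sum_{N>x}\omega_N\le1/x$ for reals $x>0$.

\begin{lemma}
\label{lem.cut}
The output $S$ of Algorithm~\ref{algo.cut} satisfies $\RESP(S)\le(1+\delta)\RESP(S^0)$. Moreover, there is a possibly empty interval $I\subseteq\{1,\dots,n\}$ such that:
\begin{enumerate}
\item[(i)] $\COST(S)\le g(I)+3$;
\item[(ii)] $\delta v\le u$ for all $u,v\in I$;
\item[(iii)] $g(J)\le1+\sum_{N\in J}\omega_NG(N)$ for every interval $J\subseteq I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Removing tasks from $S^0$ delays no other task, so the tail starts by time $C_{N_0+1}$. Hence
\[
\RESP(S)\le B(n)-B(N_0)+G(N_0)\le(1+\delta)B(n),\qquad\COST(S)\le\sum_{i>N_0}g_i+2 .
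\]
Let $I=\{N:N_0<N\le\min(n,B(n))\}$. Since $\sum_ii\,g_i=B(n)$, the indices $i>B(n)$ contribute at most $1$ to $\sum_ig_i$. This gives (i).

For $N\in I$, the maximality of $N_0$ gives $B(N)+\delta B(n)<G(N)\le N$. In particular, $\delta v\le\delta B(n)<u$ for $u,v\in I$, which is (ii). Finally, if $J=[u,v]\subseteq I$, then
\[
\sum_{N\in J}\omega_NG(N)\ge\sum_{N\in J}\omega_NB(N)\ge\sum_{i\in J}i\,g_i\Big(\frac1i-\frac1{v+1}\Big)\ge g(J)-\frac{B(v)}{v+1}\ge g(J)-1.\qedhere
\]
\end{proof}

We will use the following consequence of (ii). For every integer $r\ge1$,
\begin{equation}
\label{eq.window}
\sum_{N\in I,\ r\le N<4rk}\frac1{N+1}\le L+\ln4 .
\end{equation}
Indeed, this sum is at most $\ln(4k)$, and it is also at most $\ln(1+1/\delta)$ when $\delta>0$.

\begin{theorem}
\label{th.general}
Let $K\ge3$. Given any two co-schedules $S^0$ and $S'$, one can compute in polynomial time a co-schedule $S$ with $\RESP(S)\le(1+\delta)\RESP(S^0)$ and $\COST(S)\le(\ln K+7)\,\COST(S')$.
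\end{theorem}

\begin{proof}
Let $Z_N$ be the restriction of $S'$ to $T_1,\dots,T_N$, with the packs in non-decreasing order of cost. It has at most $N$ non-empty packs. The $r$-th longest has cost at most $h_r$, and at most $\min(N,rk)$ tasks lie in it or after it. Hence $G(N)\le\sum_{r\le N}h_r\min(N,rk)$, and~\eqref{eq.window} yields
\[
\sum_{N\in I}\omega_NG(N)\le\sum_rh_r\Big(\sum_{N\in I,\ r\le N<rk}\frac1{N+1}+rk\sum_{N\ge rk}\omega_N\Big)\le L+\ln4+1 .
\]
By Lemma~\ref{lem.cut}, $\COST(S)\le L+\ln4+5\le L+7$.
\end{proof}

In particular, for $k\ge3$, some co-schedule of minimum mean response time has cost at most $(\ln k+7)\OPT$. Theorem~\ref{th.lower} applies to this reference too, since the minimum total response time is at most that of the baseline. So the order $\log k$ is tight here as well.

\subsection{A matching algorithm}
\label{sec.upper}

When the reference is the baseline, better tails lead to the exact bound.

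\begin{theorem}
\label{th.upper}
Let $K\ge3$. Given any co-schedule $S'$, one can compute in polynomial time a co-schedule of relative response time at most $1+\delta$ and of cost at most
\[
\big(\tfrac34\ln K+\tfrac14\ln\ln K+O(1)\big)\,\COST(S').
\]
\end{theorem}

Taking for $S'$ a co-schedule of optimal cost completes the proof of Theorem~\ref{th.main}.

\begin{proof}
Let $\sigma'$ be the allocation of $S'$. Let $a_i=\work(i,\sigma'(i))/p$, so that $\sum_ia_i\le1$, and let $h=\max(h_1,\frac16)$. We run Algorithm~\ref{algo.cut} with the baseline as $S^0$. For $Z_N$ we take, among the following candidates, one with the smallest total response time.
\begin{itemize}
\item[(A)] Restrict $S'$ to $T_1,\dots,T_N$. Place the $\lfloor N/(4k)\rfloor$ longest packs at the end, in non-decreasing order of cost. Place the other packs before them, either in a fixed order or in the reverse order. This gives two candidates.
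\item[(B)] If $N\le k$, call a task $T_i$ with $i\le N$ \emph{light} if $a_i\le1/N$, and \emph{heavy} otherwise. Put the light tasks in one pack of cost at most $h$, with the allocation that minimizes the sum of their execution times. Then run $S'$ restricted to the heavy tasks. This candidate is dropped if no such allocation exists.
\end{itemize}
The allocation in (B) is computed in time $O(Np^2)$, by dynamic programming over the tasks and the number of processors used. Every candidate has cost at most $2$, and those in (A) have total response time at most $N$. Hence $Z_N$ is a tail.

Let $I$ be the interval of Lemma~\ref{lem.cut}. We split it into $J=I\cap[1,k]$ and $J'=I\setminus J$, and treat the two parts separately.

\begin{lemma}
\label{lem.large}
$s(J')\le\frac58(1-h_1)L+3$.
\end{lemma}

\begin{proof}
In candidate (A), the $r$-th longest pack has cost at most $h_r$, and it is non-empty only if $r\le N$. We count the tasks that lie in it or after it. If $4rk\le N$, there are at most $rk$ of them. Otherwise, let $n_r\le k$ be the size of the pack, and let $n_0\le N/4$ be the number of tasks in the packs placed at the end. On average over the two orders, the count is
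\[
n_0+n_r+\tfrac12(N-n_0-n_r)\le\tfrac58N+\tfrac12k .
\]
Therefore
\[
G(N)\le\sum_{r:\ 4rk\le N}rk\,h_r+\frac58N\sum_{r:\ r\le N<4rk}h_r+\frac k2 .
\]
Multiply by $\omega_N$ and sum over $N\in J'$, recalling that $N>k$. The first term gives at most $\frac14$, and the last at most $\frac12$. In the middle term, the coefficient of $h_1$ is at most $\frac58\sum_{k<N<4k}\frac1{N+1}\le\frac58\ln4$. By~\eqref{eq.window}, the coefficient of any other $h_r$ is at most $\frac58(L+\ln4)$. The total is at most $\frac58(1-h_1)L+2$, and we conclude with Lemma~\ref{lem.cut}(iii).
\end{proof}

We turn to $J$, which we may assume non-empty. Write $J=[u,v]$. We have $v\le k\le p$, and $v\le Ku$ by Lemma~\ref{lem.cut}(ii). In particular, $\sum_{i\in J}1/i\le L+1$. For $i\in J$, define
\[
e_i=\sum_{j:\ j\le2i,\ a_j\le1/i}a_j,\qquad\eta_i=\frac{2i}p+\frac{e_i}h .
\]
We will see that, for $i\le N\le2i$, a fraction $\eta_i$ of the platform suffices to keep all light tasks within time $h$. The next lemma says that this fraction is small on average.

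\begin{lemma}
\label{lem.eta}
$\sum_{i\in J}h\eta_i/i\le\ln L+7$, and $\sum_{i\in J}\eta_i^2/i=O(1)$.
\end{lemma}

\begin{proof}
Since $v\le p$, we have $\sum_{i\in J}(2i/p)/i\le2$ and $\sum_{i\in J}(2i/p)^2/i\le4$. As $\frac16\le h\le1$, it suffices to prove that $\sum_{i\in J}e_i/i\le\ln L+5$ and $\sum_{i\in J}e_i^2/i\le4$.

For the first sum, only the indices $j\le2v$ matter. Let $j'=\max(j/2,u)$. The term $a_j$ occurs in $e_i$ only if $j'\le i\le1/a_j$. Using $\ln^+x\le\ln L+x/L$, its contribution is at most
\[
a_j\Big(1+\ln^+\frac1{j'a_j}\Big)\le a_j(1+\ln L)+\frac1{j'L}.
\]
Now $\sum_{j\le2v}1/j'\le2+2\ln(v/u)\le4L$, which gives the first bound.

For the second sum, expand $e_i^2$. A product $a_ja_l$ with $j\le l$ occurs at most twice, and only if $l/2\le i\le1/a_j$. When this range is non-empty, the sum of $1/i$ over it is at most $1+\ln\frac2{la_j}\le\frac2{la_j}$. Hence
\[
\sum_{i\in J}\frac{e_i^2}i\le2\sum_l\sum_{j\le l}a_ja_l\,\frac2{la_j}=4\sum_la_l\le4.\qedhere
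\]
\end{proof}

The rest of the platform will be used to accelerate the shortest tasks of the tail. For $i\in J$, let
\[
y_i=\sqrt{\max(0,1-\eta_i)},\qquad\theta_i=(1-y_i/4)^2\in[\tfrac9{16},1].
\]
For $N\in J$, we say that $T_i$ is \emph{boosted} at $N$ if $i\in J$ and $\theta_iN+1\le i\le N$. This forces $y_i>0$, and we then set $\varphi_{i,N}=2y_i/\sqrt{iN}$. For the other tasks we set $\varphi_{i,N}=0$. Let $M_N$ be the number of tasks among $T_1,\dots,T_N$ that are not boosted at $N$, and let $D_N$ be the number that are heavy.

\begin{lemma}
\label{lem.tail}
For all $N\in J$,
\begin{equation}
\label{eq.tail}
G(N)\le\sum_{T_i\text{ boosted at }N}\frac{s_i}{\varphi_{i,N}}+hM_N+2D_N+N\eta_N^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=N/p+\sum_{T_j\text{ light}}a_j/h$. Then $\lambda\le\eta_i$ for every $i\in J$ with $i\le N\le2i$. If $\lambda>1$, then $\eta_N>1$, and~\eqref{eq.tail} follows from $G(N)\le N$.

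Assume $\lambda\le1$, and let $y=\sqrt{1-\lambda}$ and $\theta=(1-y/4)^2$. A boosted task $T_i$ has $i\le N\le\frac{16}9i$, so $y_i\le y$ and $\theta_i\ge\theta$. Thus
\[
\sum_i\varphi_{i,N}\le\frac{2y}{\sqrt N}\sum_{\theta N+1\le i\le N}\frac1{\sqrt i}\le\frac{2y}{\sqrt N}\int_{\theta N}^N\frac{dx}{\sqrt x}=4y(1-\sqrt\theta)=1-\lambda .
\]
Give $\sigma(i)=\lceil p(a_i/h+\varphi_{i,N})\rceil$ processors to each light task $T_i$. This uses at most $p\lambda+p(1-\lambda)=p$ processors.

We bound the execution times with~\eqref{eq.mono}. If $\sigma(i)\ge\sigma'(i)$, then $t_{i,\sigma(i)}\le h_1\le h$. Otherwise $t_{i,\sigma(i)}\le pa_i/\sigma(i)\le h$. So candidate (B) exists. If $T_i$ is also boosted, then $t_{i,\sigma(i)}\le ps_i/\sigma(i)\le s_i/\varphi_{i,N}$. Finally, every heavy task ends by time $2$. Adding these bounds gives~\eqref{eq.tail}.
\end{proof}

\begin{lemma}
\label{lem.small}
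$s(J)\le\frac34hL+\frac14\ln L+O(1)$.
\end{lemma}

\begin{proof}
We multiply~\eqref{eq.tail} by $\omega_N$, sum over $N\in J$, and bound the four terms in turn.

\emph{Boosted tasks.} If $T_i$ is boosted at $N$, then $N\ge i$ and $N+1\le(i-1)/\theta_i+1\le i/\theta_i$. Also $\omega_N\sqrt N\le2\big(N^{-1/2}-(N+1)^{-1/2}\big)$. The sum telescopes, and $T_i$ contributes at most
\[
\frac{s_i\sqrt i}{2y_i}\cdot\frac{2(1-\sqrt{\theta_i})}{\sqrt i}=\frac{s_i}4 .
\]
The first term is thus at most $s(J)/4$.

\emph{Tasks that are not boosted.} The tasks with $i<u$ contribute at most $(u-1)/u$ to $\sum_{N\in J}\omega_NM_N$, and $T_1$ contributes at most $1$. A task with $i\in J$ and $i\ge2$ is counted only when $N>(i-1)/\theta_i$, so it contributes at most $\frac{\theta_i}{i-1}\le\frac{\theta_i}i+\frac1{i(i-1)}$. Hence
\[
\sum_{N\in J}\omega_NM_N\le3+\sum_{i\in J}\frac{\theta_i}i .
\]
Next, $\theta_i\le\frac9{16}+\frac3{16}\eta_i+\frac14\eta_i^2$. This is clear if $\eta_i\ge1$. Otherwise it follows from $\theta_i=1-\frac12y_i+\frac1{16}(1-\eta_i)$ and $y_i\ge1-\frac12\eta_i-\frac12\eta_i^2$. By Lemma~\ref{lem.eta}, the second term is at most $\frac9{16}hL+\frac3{16}\ln L+O(1)$.

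\emph{Remaining terms.} Task $T_j$ is heavy only when $N>1/a_j$, so $\sum_N\omega_ND_N\le\sum_ja_j\le1$. By Lemma~\ref{lem.eta}, $\sum_{N\in J}\omega_NN\eta_N^2=O(1)$.

Lemma~\ref{lem.cut}(iii) now gives $s(J)\le\frac14s(J)+\frac9{16}hL+\frac3{16}\ln L+O(1)$, and the claim follows.
\end{proof}

By Lemma~\ref{lem.cut}, the output meets the response time constraint. By Lemmas~\ref{lem.cut}, \ref{lem.large} and~\ref{lem.small}, its cost is at most
\[
\big(\tfrac34h+\tfrac58(1-h_1)\big)L+\tfrac14\ln L+O(1).
\]
If $h=h_1$, the coefficient of $L$ is at most $\frac34$. If $h=\frac16$, it is at most $\frac18+\frac58=\frac34$. This proves the theorem.
\end{proof}

Consider in particular the unconstrained problem $k=p$, with $\delta=0$. Theorem~\ref{th.upper}, and Theorem~\ref{th.lower} with $n=\lfloor p/\ln p\rfloor$, show that the worst-case ratio on $p$ processors is $\frac34\ln p\pm O(\ln\ln p)$ as $p\to\infty$. Starting from the $3$-approximation of~\cite{aupy}, we obtain in polynomial time a co-schedule that is no worse than the baseline in mean response time, and whose cost is at most $(\frac94+o(1))\ln p\cdot\OPT$.

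\subsection{Co-schedules of optimal cost}
\label{sec.other}

At the other end of the trade-off, the loss is linear in $k$.

\begin{theorem}
\label{th.other}
Every workload has a co-schedule of cost $\OPT$ and relative response time at most $k$. For every $k$, no smaller bound holds for all $p\ge k$.
\end{theorem}

\begin{proof}
Take a co-schedule of optimal cost. Each pack $P$ has cost $h_P\le s(P)$, since otherwise running its tasks one at a time would be cheaper. Run the packs in non-decreasing order of cost. The total response time is at most $k$ times the sum of the completion times of the packs. The function $\min(x,y)$ is subadditive in each non-negative argument. Summing over unordered pairs of distinct packs, we get
\[
\RESP\le k\Big(\sum_Ph_P+\sum_{\{P,Q\}}\min(h_P,h_Q)\Big)\le k\Big(\sum_is_i+\sum_{i<j}\min(s_i,s_j)\Big)=kB(n).
\]

For the lower bound, take $n=k$ tasks, with $t_{1,j}=\max(1,(p-k+1)/j)$ and $t_{i,j}=1/j$ for $i\ge2$. These profiles satisfy~\eqref{eq.mono}, and $\OPT=1$. A co-schedule of cost $1$ must consist of a single pack, with $p-k+1$ processors for $T_1$ and one for each other task. Its total response time is $k$, whereas $B(n)=1+\sum_{i=2}^ki/p$ tends to $1$ as $p\to\infty$.
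\end{proof}

\section{Conclusion}
\label{sec.conc}

We have quantified the conflict between cost and response time for monotone tasks in packs of size at most $k$. No constant-factor guarantee on cost, uniform in $k$, is compatible with preserving the mean response time of the baseline. The worst-case factor is $\frac34\ln k+\frac14\ln\ln k+O(1)$, and a tolerance $\delta$ on response time simply replaces $k$ by $\min(k,1/\delta)$. This factor grows slowly, which is consistent with the experiments of~\cite{aupy}. Whenever the gain available from co-scheduling exceeds it, the cost can be reduced without increasing the mean response time.

Three questions remain. First, when the reference is a co-schedule of minimum mean response time, we only place the leading constant between $\frac34$ and $1$. Second, our lower bound on the $\ln\ln$ term uses at least $n\ln n$ processors, so that term is not settled for $p=k$. Third, the profiles of Theorem~\ref{th.lower} have a plateau followed by a range of linear speedup. Condition~\eqref{eq.mono} allows this, but the trade-off could be milder for concave speedups, such as those given by Amdahl's law.

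\end{document}
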